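# VARIANCE-PENALIZED MARKOV DECISION PROCESSES: ALGORITHMS WITH CONDITIONALLY OPTIMAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

We study the computation of variance-penalized policies in finite Markov decision processes with rational data, under the long-run variance and the discount normalized variance. A deterministic policy whose loss against the risk-neutral optimum is within a factor $1+\varepsilon$ of the least possible can be found in time $\varepsilon^{-1/2}$ times a polynomial. An exactly optimal deterministic policy can be found in time $N^{\log_2N}L^{O(k+1)}$, where $L$ is the input length, $N$ the number of states, and $k$ the number of states that admit a random transition. For average reward with bounded integer rewards, the first factor can be omitted. Under the strong exponential time hypothesis the exponent $1/2$ cannot be lowered, and under the exponential time hypothesis the exponent of $L$ must grow linearly with $k$. Both lower bounds hold for unichain processes with rewards $-1,0,1$.

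## 1. Computing variance-penalized policies—Introduction.

A decision-maker who dislikes fluctuating rewards may subtract a multiple of their variance from their mean. For finite Markov decision processes (MDPs), Filar, Kallenberg and Lee [5, Theorem 2.2 and Corollary 2.1] showed that the long-run version of this problem amounts to maximizing a convex quadratic function of the state-action frequencies. They deduced that a deterministic optimal policy exists, and obtained the same conclusions for a discounted version. In their Remark 2.1 they asked whether an optimal solution can be computed efficiently, and how a policy can be recovered from it.

Huang and Kallenberg [10] gave a construction of optimal policies by parametric linear programming. More recently, Xia and Ma [22] gave a global algorithm for the unichain case. It solves a sequence of ordinary MDPs, whose length they bound by one plus twice the number of deterministic policies. Brázdil, Chatterjee, Forejt and Kučera [1] studied the closely related "hybrid variance" over arbitrary policies, placing its threshold problem in NP and giving an additive approximation. Our purpose is to turn the existence theorem of [5] into a quantitative one, with running times whose exponents are matched by conditional lower bounds. The algorithms allow any chain structure and initial distribution, and their guarantees hold against all history-dependent policies.

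In §2 we show that $O(\rho/\sqrt\varepsilon)$ ordinary MDPs suffice to reach relative error $\varepsilon$ in the loss, where $\rho$ is the number of distinct rewards. This part is elementary. It combines the pseudo-mean of Xia [21] with a grid, in the spirit of Katoh's scheme [13] for combinatorial minimum-variance problems. The rate $\varepsilon^{-1/2}$ already occurs in Vavasis [20] for quadratic minimization with one negative eigenvalue, with the error measured against the whole range of the objective.

In §3 we give the exact algorithm. Its running time is quasi-polynomial whenever only logarithmically many states admit random transitions, however many states offer a choice. It is polynomial for average reward if the number of such states is fixed and the rewards are polynomially bounded integers. The proof extends Gusfield's bound for parametric shortest paths [8] (see also [6]) to processes with random transitions. That bound was applied to risk-averse routing by Nikolova et al. [16], and Gimbert and Horn [7] used the number of random states as a parameter for stochastic games.

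In §4 we introduce the "ladder", a process in which the variance penalty forces pairs of states to choose matching actions. In §5 we use it to prove two lower bounds, for every fixed rational penalty and discount factor, and for average reward. Under the strong exponential time hypothesis, no algorithm improves the exponent $1/2$ of §2. Under the exponential time hypothesis, the exponent in §3 must be linear in the number of states with random transitions. To our knowledge these two bounds, and the bound of §3, are new.

Encoding a Boolean vector in the digits of one linear form is familiar from the NP-hardness proofs of Pardalos and Vavasis [17] and Matsui [15] for general quadratic programs. Those proofs can impose arbitrary linear constraints. Here only the balance equations of an MDP are available, and the sharp exponent requires an encoding that wastes almost no precision. The hardness results of Mannor and Tsitsiklis [14] concern a different criterion, the variance of the cumulative reward.

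## 2. The variance-penalized MDP and its approximation.

An MDP $\Gamma$ has states $E=\{1,\dots,N\}$, finite action sets $A(i)$, rewards $r_{ia}$, transition probabilities $p_{iaj}$ and an initial distribution $\beta$. Put $S=\sum_i|A(i)|$. Let $C$ be the set of all policies and $C(D)$ the set of *deterministic* policies, meaning stationary and nonrandomized. The reward at time $t$ is $R_t$.

We treat the two criteria together by means of a parameter $\alpha\in(0,1]$. For $\alpha<1$ let

$$m(\pi)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}E_\pi R_t,\qquad V(\pi)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}E_\pi\big(R_t-m(\pi)\big)^2 .$$

For $\alpha=1$ let

$$m(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE_\pi R_t,\qquad V(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE_\pi\big(R_t-m(\pi)\big)^2 .$$

Given $\lambda>0$, the problem is to attain

$$J^*=\sup_{\pi\in C}J(\pi),\qquad J(\pi)=m(\pi)-\lambda V(\pi).\tag{2.1}$$

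For $\alpha=1$, its restriction to policies with convergent state-action frequencies is problem (2.8) of [5]. For $\alpha<1$ it is problem (4.1) of [5], multiplied by $1-\alpha$.

All data, including $\alpha$ and $\lambda$, are rational and have total binary length $L\ge\max\{S,2\}$. Algorithms are deterministic, running times count bit operations, and logarithms have base 2.

For $f\in C(D)$ the limits above exist, and $m(f)$ and $V(f)$ are the mean and variance of a probability distribution on the rewards. We write $s(f)=V(f)+m(f)^2$. These numbers have length $L^{O(1)}$ and can be computed in polynomial time by solving linear systems.

The *ordinary problem* with rewards $c_{ia}$ is to maximize their normalized expected discounted sum if $\alpha<1$, or the upper limit of their expected averages if $\alpha=1$, starting from $\beta$. We need the following classical facts.

**THEOREM 2.1.** (*Hordijk and Kallenberg* [9], *Puterman* [19, *Chapters* 6, 9, 10]).

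(i) *Every ordinary problem has a deterministic policy that is optimal in $C$. For rational data, one can be found in polynomial time by linear programming.*

(ii) *The optimal value for $\alpha=1$ is the limit, as $\gamma\uparrow1$, of the optimal normalized $\gamma$-discounted values.*

For real $y$, let $f_y$ be any deterministic optimal policy of the ordinary problem with rewards $r_{ia}-\lambda(r_{ia}-y)^2$. The next lemma is the pseudo-mean argument of [21], [22], in a form that covers all policies.

**LEMMA 2.1.** *For all $\pi\in C$ and all real $y$,*

$$J(f_y)\ge J(\pi)-\lambda\big(y-m(\pi)\big)^2.\tag{2.2}$$

*In particular, the supremum in* (2.1) *is attained in $C(D)$.*

PROOF. Let $G(y)$ be the optimal value of the ordinary problem. Then

$$G(y)=J(f_y)-\lambda\big(y-m(f_y)\big)^2\le J(f_y).$$

If $\alpha<1$, the right side of (2.2) is exactly the value of $\pi$ in that problem, so it is at most $G(y)$.

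If $\alpha=1$, take horizons along which the averages of $E_\pi R_t$ tend to $m=m(\pi)$ and those of $E_\pi R_t^2$ tend to some $s$. Then $V(\pi)\ge s-m^2$, and

$$G(y)\ge m-\lambda(s-m^2)-\lambda(y-m)^2\ge J(\pi)-\lambda(y-m)^2.$$

The last assertion follows by taking $y=m(\pi)$, since $C(D)$ is finite. ∎

The objective can have either sign, so we measure relative error by the *loss*

$$\Delta(\pi)=\big[m^*-m(\pi)\big]+\lambda V(\pi)=m^*-J(\pi),\qquad m^*=\max_{\pi\in C}m(\pi).$$

Both summands are nonnegative. Let $\Delta^*=m^*-J^*$, and let $\rho$ be the number of distinct rewards. Throughout, $\varepsilon$ is the reciprocal of a positive integer.

**THEOREM 2.2.** *A policy $f\in C(D)$ with $\Delta(f)\le(1+\varepsilon)\Delta^*$ can be found by solving at most $10\rho/\sqrt\varepsilon$ ordinary problems, in total time $\varepsilon^{-1/2}(L+\log(1/\varepsilon))^{O(1)}$. If all rewards lie in $[-1,1]$, then also $J(f)\ge J^*-\lambda\varepsilon$.*

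PROOF. Let $f^*\in C(D)$ be optimal and put $d=(\Delta^*/\lambda)^{1/2}$. Since $V(f^*)\le d^2$, some reward value lies within $d$ of $m(f^*)$. Compute $m^*$, and compute $f_r$ for each reward value $r$. By (2.2), the number $\Delta_0=\min_r\Delta(f_r)$ satisfies

$$\Delta^*\le\Delta_0\le2\Delta^*.$$

If $\Delta_0=0$ we are finished. Otherwise choose an integer power $h$ of 2 with

$$\frac{\varepsilon\Delta_0}{8\lambda}<h^2\le\frac{\varepsilon\Delta_0}{2\lambda}.$$

Then $\lambda h^2\le\varepsilon\Delta^*$ and $d<3h/\sqrt\varepsilon$. Compute $f_y$ for all $y=r+jh$, where $r$ is a reward value and $j$ is an integer with $|j|\le\lceil3/\sqrt\varepsilon\rceil$, and return the best of these policies. One such $y$ is within $h$ of $m(f^*)$, and for it (2.2) gives $\Delta(f_y)\le(1+\varepsilon)\Delta^*$.

At most $1+\rho(2\lceil3/\sqrt\varepsilon\rceil+1)\le10\rho/\sqrt\varepsilon$ problems are solved, each of length polynomial in $L+\log(1/\varepsilon)$. Finally, if the rewards lie in $[-1,1]$, a deterministic policy with mean $m^*$ has loss at most $\lambda$. Hence $J^*-J(f)\le\varepsilon\Delta^*\le\lambda\varepsilon$. ∎

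**REMARK 2.1.** If the rewards take only two values $r'$ and $r''$, then $V(f)=(m(f)-r')(r''-m(f))$ for $f\in C(D)$. Thus $J$ is a convex function of the mean, and (2.1) is solved by maximizing and minimizing the mean. The three reward values used in §5 are therefore as few as possible.

## 3. The variance-penalized MDP with few branching states.

Call a state *branching* if at least one of its actions has more than one possible successor. Let $K$ be the set of branching states and $k=|K|$. A branching state may have any number of actions, each with any number of successors.

Put $U=N^{\log N}$. If $\alpha=1$ and all rewards are integers in $[-\bar r,\bar r]$, with $\bar r\ge1$, then everything in this section also holds with $U=\bar r$.

As in [10], we use a one-parameter family of linear objectives. Let $c_{ia}(\theta)=\theta r_{ia}-r_{ia}^2$. The ordinary problem with these rewards has value

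$$F(\theta)=\max_{f\in C(D)}\big[\theta m(f)-s(f)\big].$$

This function is convex and piecewise affine. Its *pieces* are the maximal intervals on which it is affine.

**LEMMA 3.1.** *The function $F$ has at most $P=6S^6(11S^8)^{k+1}U$ pieces.*

PROOF. *Step 1: walks.* A *walk* of length $\ell$ from $i$ to $j$ is a sequence $i=i_0,a_0,i_1,\dots,a_{\ell-1},i_\ell=j$ such that $i_0,\dots,i_{\ell-1}\notin K$ and each $a_t$ leads from $i_t$ to $i_{t+1}$. For $0\le\ell\le N$ and $\gamma\in(0,1]$, let

$$W^\gamma_\ell(i,j)=\max\sum_{t=0}^{\ell-1}\gamma^tc_{i_ta_t}(\theta),$$

the maximum being over these walks. Terms referring to an empty set of walks are omitted below. Each $W^\gamma_\ell(i,j)$ is convex and piecewise affine in $\theta$.

For $\ell\ge2$, with $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\lfloor\ell/2\rfloor$, we have

$$W^\alpha_\ell(i,j)=\max_u\big[W^\alpha_{\ell_1}(i,u)+\alpha^{\ell_1}W^\alpha_{\ell_2}(u,j)\big].$$

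A sum or a maximum of convex piecewise affine functions has at most as many pieces as its arguments have together. By induction, as in Gusfield's argument, $W^\alpha_\ell(i,j)$ has at most

$$S(2N)^{\lceil\log\ell\rceil}\le2SN^2N^{\log N}$$

pieces for $\ell\ge1$. In the integer case with $\alpha=1$, its slopes are integers in $[-N\bar r,N\bar r]$, so it has at most $2N\bar r+1$ pieces.

In either case the number is at most $3S^3U$. There are at most $2N^3$ functions $W^\alpha_\ell(i,j)$. Hence the real line is covered by at most $6S^6U$ intervals, on each of which all these functions are affine.

*Step 2: an equation with the walks contracted.* Fix $\gamma\in(0,1)$, and let $W$ be either $W^\gamma$ or $W^\alpha$. Consider the following system for $v\in\mathbb R^N$. For $i\in K$,

$$v_i=\max_{a\in A(i)}\Big[c_{ia}(\theta)+\gamma\sum_jp_{iaj}v_j\Big].\tag{3.1}$$

For $i\notin K$, $v_i$ is the largest of the terms

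$$W_\ell(i,j)+\gamma^\ell v_j\qquad(j\in K,\ 1\le\ell\le N),\tag{3.2}$$

$$W_\ell(i,j)+\frac{\gamma^\ell\,W_{\ell'}(j,j)}{1-\gamma^{\ell'}}\qquad(j\notin K,\ 0\le\ell\le N,\ 1\le\ell'\le N).\tag{3.3}$$

Under any deterministic policy, the trajectory from $i\notin K$ either enters $K$ or closes a cycle outside $K$ within $N$ steps. Thus at least one term is present. The right side of the system is a $\gamma$-contraction in the maximum norm, so there is a unique solution.

For $W=W^\gamma$, this solution is the optimal unnormalized $\gamma$-discounted value vector $v^\gamma(\theta)$. Indeed, (3.1) is the optimality equation. Each term (3.2) or (3.3), evaluated at $v^\gamma$, is the return of some policy and so is at most $v_i^\gamma$. The trajectory of a deterministic optimal policy supplies a term that is at least $v_i^\gamma$.

For $W=W^\alpha$, call the solution $\tilde v^\gamma(\theta)$ and put

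$$F_\gamma(\theta)=(1-\gamma)\sum_i\beta_i\tilde v_i^\gamma(\theta).$$

Iterating the contraction from zero shows that $F_\gamma$ is convex. If $\alpha<1$, then $F=F_\alpha$.

Suppose that $\alpha=1$. Fix $\theta$ and put $B=N^2\max_{i,a}|c_{ia}(\theta)|$, so that $|W^1_\ell(i,j)-W^\gamma_\ell(i,j)|\le(1-\gamma)B$. Comparing the two systems term by term, we find that $e=\|\tilde v^\gamma-v^\gamma\|_\infty$ satisfies

$$e\le\max\{(1-\gamma)B+\gamma e,\ 2B\}.$$

Hence $e\le2B$, and Theorem 2.1(ii) gives

$$F(\theta)=\lim_{\gamma\uparrow1}F_\gamma(\theta)\qquad(\alpha=1).\tag{3.4}$$

*Step 3: counting.* Fix $\gamma\in(0,1)$, take $W=W^\alpha$, and fix one interval $I$ from Step 1. For $\theta\in I$, each term (3.2) or (3.3) is given by an affine function of $(\theta,(v_j)_{j\in K})\in\mathbb R^{k+1}$.

Each state $i\notin K$ has at most $3N^3$ terms. The differences of two terms belonging to the same state therefore form a family of $H\le5N^7$ affine functions. By the standard count of faces in a hyperplane arrangement [3, Chapter 1], the number of sign vectors of this family, with zero signs allowed, is at most

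$$\sum_{j=0}^{k+1}2^j\binom Hj\le(2H+1)^{k+1}\le(11N^7)^{k+1}.$$

Define the *type* of $\theta\in I$ to be the sign vector at $(\theta,(\tilde v^\gamma_j(\theta))_{j\in K})$, together with the first maximizing action in (3.1) for each $i\in K$. There are at most $S^k(11N^7)^{k+1}\le(11S^8)^{k+1}$ types.

A type identifies a maximizing term in every equation. For all $\theta\in I$ of that type we therefore have

$$\tilde v^\gamma(\theta)=u+\theta u'+\Pi\,\tilde v^\gamma(\theta),$$

with fixed vectors $u,u'$ and a fixed nonnegative matrix $\Pi$ whose row sums are at most $\gamma$. This linear system has a unique solution, which is affine in $\theta$.

Taking all intervals and types together, we obtain at most $P$ affine functions such that $F_\gamma$ agrees at every point with one of them. By continuity it follows a single one between consecutive crossing points of these functions. By convexity each function accounts for at most one piece. Thus $F_\gamma$ has at most $P$ pieces, which proves the lemma for $\alpha<1$.

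For $\alpha=1$, choose one point in the interior of each piece of $F$. At the midpoint of any two chosen points, $F$ lies strictly below its chord. By (3.4), these finitely many strict inequalities also hold for $F_\gamma$ when $\gamma$ is near 1. No two chosen points then lie in the same piece of $F_\gamma$, so there are at most $P$ of them. ∎

**THEOREM 3.1.** (i) *For every $\alpha\in(0,1]$, one can compute in time $N^{\log N}L^{O(k+1)}$ a list of deterministic policies that contains an optimal policy of* (2.1) *for every $\lambda>0$. In particular, for a given $\lambda$, the value $J^*$ and a deterministic optimal policy can be computed in that time.*

(ii) *If $\alpha=1$ and the rewards are integers in $[-\bar r,\bar r]$, with $\bar r\ge1$, the same can be done in time $\bar r\,L^{O(k+1)}$.*

PROOF. With $\theta=2y+1/\lambda$ we have

$$r_{ia}-\lambda(r_{ia}-y)^2=\lambda c_{ia}(\theta)-\lambda y^2.$$

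So any deterministic policy attaining $F(\theta)$ can serve as $f_y$. By Lemma 2.1 it is enough to list policies whose lines $\theta\mapsto\theta m(f)-s(f)$ have upper envelope $F$. We do this by the method of Eisner and Severance [4].

The lines have coefficients of polynomial length. Hence all crossing points of nonparallel lines have polynomial length and lie in $(-\Theta,\Theta)$, for a computable $\Theta=2^{L^{O(1)}}$. Solve the ordinary problems at $\pm\Theta$. Their lines describe $F$ outside this interval.

Now consider an interval for which a supporting line is known at each endpoint. If the two lines coincide, they describe $F$ on the interval. Otherwise they cross at a point $\theta$ of the interval, and we solve the ordinary problem at $\theta$. If $F(\theta)$ equals their common value, convexity shows that their maximum is $F$ on the interval. If $F(\theta)$ is larger, we record the new policy, split the interval at $\theta$, and treat both parts in the same way.

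The splitting points are distinct. At most one lies in the interior of any piece, since a supporting line at such a point agrees with $F$ on the whole piece and prevents further splits there. Every other splitting point is a breakpoint of $F$. Thus there are fewer than $2P$ splits, and $O(P)$ ordinary problems of polynomial length are solved. Lemma 3.1 gives both time bounds. ∎

## 4. The ladder process.

Our lower bounds are easier to describe in an auxiliary model. A *staged process* has finitely many nodes, divided into stages $1,\dots,T$, with a single *root* in stage 1. Each node has a finite nonempty set of actions. An action $e$ carries rational numbers $a_e,b_e\in[-1,1]$. If it belongs to a stage $t<T$, it also carries a rational probability distribution on the nodes of stage $t+1$.

A *selection* $f$ chooses one action at each node. Let $\bar a_u$ and $\bar b_u$ be the expected sums of the $a_e$ and of the $b_e$ from node $u$ through stage $T$, under $f$. Put

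$$D_u=\bar b_u-\bar a_u^2,$$

and write $\bar a(f),\bar b(f),D(f)$ for the values at the root. We first show that minimizing $D(f)$ is a special case of (2.1).

**LEMMA 4.1.** *Fix rational $\alpha\in(0,1]$ and $\lambda>0$. From a staged process one can construct a unichain MDP, with three additional states and rewards in $\{-1,0,1\}$, whose deterministic policies are the selections and satisfy*

$$J(f)=J_0-\lambda\sigma^2D(f).\tag{4.1}$$

*Here $J_0$ and $\sigma\ge2^{-O(T)}$ are rational, independent of $f$, and computable in time polynomial in $T$. Each action is converted in time polynomial in the number of nodes and the length of its own description.*

PROOF. Add states $o_{-1},o_0,o_1$. The only action in $o_v$ earns $v$ and leads to the root. All actions at the original nodes earn zero, and the process starts at the root.

When an action $e$ of a stage $t<T$ is chosen, a fair coin is tossed. On heads the original transition is made. On tails the process moves to $o_v$, where $v$ has a distribution $\mu_e$ specified below. In stage $T$ the second alternative is always used. The root is reached from every state within $T+1$ steps under every policy, so the MDP is unichain.

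Let $\tau$ be the number of original nodes visited in one round from the root back to the root. Its distribution does not depend on $f$. We have $P(\tau=t)\ge2^{-T}$ for $1\le t\le T$, and $E\tau\le2$. Put

$$\omega_t=\frac{\alpha^tP(\tau=t)}{E[1+\alpha+\dots+\alpha^\tau]},\qquad\omega=\min_t\omega_t,\qquad\sigma=\frac{\lambda\omega}{4(1+\lambda)}.$$

Then $(\alpha/2)^T/3\le\omega\le1$. For an action $e$ of stage $t$, define

$$m_e=\frac{\sigma a_e}{\omega_t},\qquad s_e=\frac12+\frac{\sigma a_e/\lambda+\sigma^2b_e}{\omega_t}.$$

The choice of $\sigma$ gives $|m_e|\le1/4$ and $1/4\le s_e\le3/4$. Hence

$$\mu_e(\pm1)=\frac{s_e\pm m_e}2,\qquad\mu_e(0)=1-s_e$$

is a probability distribution with mean $m_e$ and second moment $s_e$.

Under $f$ the rounds are independent and identically distributed. A round lasts $\tau+1$ steps, and its only possible nonzero reward comes in the last step. Let $e_1,\dots,e_T$ be the random actions of the staged process under $f$, generated independently of the coins. Summing a geometric series if $\alpha<1$, or using the renewal-reward theorem if $\alpha=1$, we obtain

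$$m(f)=\sum_t\omega_tE\,m_{e_t}=\sigma\bar a(f),$$

$$s(f)=\sum_t\omega_tE\,s_{e_t}=\frac12\sum_t\omega_t+\frac{\sigma\bar a(f)}\lambda+\sigma^2\bar b(f).$$

Since $J=m-\lambda s+\lambda m^2$, this is (4.1) with $J_0=-\frac\lambda2\sum_t\omega_t$. The explicit formulas give the time bounds. ∎

We now define the ladder. Let $q\ge1$ and $Q\ge2$ be integers, and put $\eta_j=Q^{-j}$. Let $Z_1,\dots,Z_q$ be nonempty finite sets of rationals such that

$$Z_j\subseteq[0,\eta_{j-1}-\eta_j],\qquad|z-z'|\ge3\eta_j\quad\text{for distinct }z,z'\in Z_j.\tag{4.2}$$

The *ladder* on these sets has an entry node and nodes $(j,i)$, for $0\le j\le q$ and $i\in\{0,1\}$. The levels $j$ are visited in decreasing order.

(a) The entry has one action, with $a=0$ and $b=-\eta_q^2/4$. It leads to $(q,0)$ or $(q,1)$ with equal probabilities.

(b) A node $(j,i)$ with $j\ge1$ has one action for each $z\in Z_j$. With

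$$p=\frac{z+i\eta_j}{\eta_{j-1}}\in[0,1],$$

this action leads to $(j-1,1)$ with probability $p$ and to $(j-1,0)$ otherwise. It has $a=0$ and $b=-p(1-p)\eta_{j-1}^2$.

(c) The node $(0,i)$ belongs to the last stage. It has one action, with $a=b=i$.

A selection is *matched* if, for every $j\ge1$, the nodes $(j,0)$ and $(j,1)$ choose the same $z_j\in Z_j$.

**LEMMA 4.2.** *At the entry of a ladder:*

(i) *a matched selection has $D=0$ and $\bar a=\eta_q/2+z_1+\dots+z_q$;*

(ii) *every other selection has $D\ge\frac34\eta_q^2$.*

PROOF. Put $g_j=\bar a_{(j,1)}-\bar a_{(j,0)}$, so that $g_0=\eta_0=1$. Suppose that the selected action at $u$ leads to $(j,1)$ with probability $p$ and to $(j,0)$ otherwise. Direct expansion gives

$$\bar a_u=\bar a_{(j,0)}+pg_j,\tag{4.3}$$

$$D_u=(1-p)D_{(j,0)}+pD_{(j,1)}+p(1-p)(g_j^2-\eta_j^2).\tag{4.4}$$

These identities apply to the entry as well, with $j=q$ and $p=1/2$.

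If $(j,0)$ chooses $z$ and $(j,1)$ chooses $z'$, then (4.3) yields

$$\frac{g_j}{\eta_j}=\Big(1+\frac{z'-z}{\eta_j}\Big)\frac{g_{j-1}}{\eta_{j-1}}.$$

The factor in parentheses is 1 if $z=z'$. Otherwise its absolute value is at least 2, by (4.2). Thus $|g_j|\ge\eta_j$ for all $j$. Since $D_{(0,i)}=0$, equation (4.4) shows that $D_u\ge0$ at every node.

For a matched selection, $g_j=\eta_j$ for all $j$. Then every $D_u$ vanishes and $\bar a_{(j,0)}=z_1+\dots+z_j$, which gives (i). For any other selection $|g_q|\ge2\eta_q$, and (4.4) at the entry gives (ii). ∎

We shall combine ladders under a root having one action, with $a=b=0$, that leads to nodes $u_1,\dots,u_M$ with equal probabilities. For such a root,

$$D(f)=\frac1M\sum_{l=1}^MD_{u_l}+\frac1M\sum_{l=1}^M\big(\bar a_{u_l}-\bar a(f)\big)^2.\tag{4.5}$$

The first sum forces each ladder in use to be matched. The second forces all of them to represent the same number.

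## 5. Lower bounds for the variance-penalized MDP.

We use the two standard hypotheses arising from [11] and [12]. The *exponential time hypothesis* (ETH) asserts that, for some $\delta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$. The *strong exponential time hypothesis* (SETH) asserts that for every $\delta>0$ there is a clause width $w$ such that $w$-SAT cannot be decided in time $O(2^{(1-\delta)n})$.

**THEOREM 5.1.** *Assume SETH. Fix rational $\alpha\in(0,1]$ and $\lambda>0$, and let $0<\delta<1/2$. No algorithm that runs in time*

$$\varepsilon^{-1/2+\delta}\big(L+\log(1/\varepsilon)\big)^{O(1)}$$

*computes $J^*$ to within additive error $\varepsilon$ for all $\varepsilon$ and all unichain MDPs with rewards in $\{-1,0,1\}$. Nor can such an algorithm always find $f\in C(D)$ with $\Delta(f)\le(1+\varepsilon)\Delta^*$.*

PROOF. Fix $w$ and take a $w$-SAT formula with $n$ variables and $M\ge1$ distinct nonempty clauses, so that $M=O(n^w)$. Let $q=\lceil\sqrt n\rceil$. After adding unused variables, divide the variables into $q$ blocks of size $q$. An assignment to block $j$ is an integer $d_j\in\{0,\dots,2^q-1\}$. Put

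$$Q=2^{q+2},\qquad Z_j=\{3d\eta_j:0\le d<2^q\}.$$

These sets satisfy (4.2). The numbers $3d_j$ are digits in base $Q$. Therefore distinct assignments give distinct sums $\sum_j3d_j\eta_j$, and any two such sums differ by at least $3\eta_q$.

The root leads with equal probabilities to $M$ nodes, one for each clause. A clause node has one action for each of its literals, with $a=b=0$. This action leads to the entry of a separate ladder. That ladder uses the sets $Z_j$, except that in the block containing the variable of the literal we retain only the assignments making the literal true. The process has $T=q+4$ stages.

By Lemma 4.2 and (4.5), $D(f)\ge0$ for every selection. If the formula is satisfiable, fix a satisfying assignment and choose a true literal in each clause. In the ladder of each chosen literal, use the matched selection that encodes the assignment. This gives $D(f)=0$.

Suppose that the formula is unsatisfiable, and let $f$ be any selection. If one of the $M$ chosen ladders is not matched, then (4.5) gives $D(f)\ge3\eta_q^2/(4M)$. Otherwise each chosen ladder encodes an assignment satisfying its own clause. These assignments cannot all coincide, so two of the numbers $\bar a_{u_l}$ differ by at least $3\eta_q$. Now (4.5) gives $D(f)\ge9\eta_q^2/(2M)$. In both cases

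$$D(f)\ge\frac{\eta_q^2}{2M}.$$

Apply Lemma 4.1, and let $1/\varepsilon=\lceil6M/(\lambda\sigma^2\eta_q^2)\rceil$. By Lemma 2.1 and (4.1), $J^*=J_0$ if the formula is satisfiable, and $J^*\le J_0-3\varepsilon$ if it is not. An estimate with error at most $\varepsilon$ distinguishes the two cases.

The MDP has $n^{O(1)}$ states and at most $\max\{2^q,w\}$ actions per state, and its entries have length $n^{O(1)}$. Its length and construction time are thus $2^{O(\sqrt n)}$. Moreover $\eta_q^{-2}=2^{2q(q+2)}$ and $\sigma^{-1}\le2^{O(q)}$, so

$$1/\varepsilon\le2^{2n+O(\sqrt n)}.$$

The supposed algorithm would decide $w$-SAT in time $2^{(1-2\delta)n+O(\sqrt n)}$ for every fixed $w$, contrary to SETH.

Finally, $\Delta^*\le\lambda$ for these MDPs. Evaluating a deterministic policy with relative error $\varepsilon/\lceil\lambda\rceil$ therefore gives $J^*$ to within $\varepsilon$. This proves the second assertion. ∎

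For exact optimization we start from Subset Sum: given nonnegative integers $x_1,\dots,x_\nu$ and a target $x_0$, decide whether some of the items add up to $x_0$. The sparsification lemma [12] and the textbook reduction from 3-SAT [2, §34.5.5] give the following consequence of ETH. There is $\delta_0>0$ such that Subset Sum cannot be decided in time $O(2^{\delta_0\nu})$, even when all the numbers are smaller than $10^\nu$. Dividing the choices into a fixed number of blocks, as we do next, is the device used for $k$-SUM by Pătraşcu and Williams [18].

**THEOREM 5.2.** *Assume ETH. There are $\delta>0$ and $N_0$ with the following property. For every fixed $N\ge N_0$ and fixed rational $\alpha\in(0,1]$ and $\lambda>0$, no algorithm decides in time $O(L^{\delta N})$ whether $J^*$ is at least a given rational number, even for unichain MDPs with at most $N$ states and rewards in $\{-1,0,1\}$. Here $L$ includes the length of the threshold.*

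PROOF. Let $\delta=\delta_0/6$ and $q=\lfloor(N-10)/4\rfloor$. Choose $N_0$ so large that $N\ge N_0$ implies $q\ge N/5$ and $1/q<\delta_0$.

Given a Subset Sum instance as above, add zero items and divide the items into $q$ blocks of size $h=\lceil\nu/q\rceil$. For $0\le d<2^h$, let $y_j(d)$ be the sum of the subset of block $j$ encoded by $d$. Put

$$Q=2^{h+2},\qquad\xi=\frac{\eta_q}{1+x_0+x_1+\dots+x_\nu}.$$

The root leads with equal probabilities to the entries of two ladders, built respectively on

$$Z_j=\{4d\eta_j+\xi y_j(d):0\le d<2^h\},\qquad Z'_j=\{4d\eta_j+\xi x_0/q:0\le d<2^h\}.$$

Each term involving $\xi$ lies in $[0,\eta_q)$, so both families satisfy (4.2).

By Lemma 4.2 and (4.5), $D(f)\ge0$. Equality holds exactly when both ladders are matched and their choices $(d_j)$ and $(d'_j)$ satisfy

$$\sum_j4d_j\eta_j+\xi\sum_jy_j(d_j)=\sum_j4d'_j\eta_j+\xi x_0.\tag{5.1}$$

On each side, the first sum is a multiple of $\eta_q$ and the remaining term lies in $[0,\eta_q)$. The numbers $4d_j$ and $4d'_j$ are digits in base $Q$. Hence (5.1) holds if and only if $d_j=d'_j$ for all $j$ and $\sum_jy_j(d_j)=x_0$. By Lemmas 2.1 and 4.1, the resulting MDP has $J^*\ge J_0$ if and only if the Subset Sum instance has a solution.

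This MDP has $1+2(2q+3)+3=4q+10\le N$ states. Since $N$ is fixed, its length and construction time are at most $2^{\nu/q}\nu^{O(1)}$. An algorithm with running time $O(L^{\delta N})$ would therefore decide Subset Sum in time

$$\big(2^{\nu/q}+2^{5\delta\nu}\big)\nu^{O(1)}=O(2^{\delta_0\nu}),$$

a contradiction. ∎

**COROLLARY 5.1.** *Fix a rational $\lambda>0$, and consider the average reward problem* (2.1) *with rewards in $\{-1,0,1\}$.*

(i) *Under SETH, the least $c$ for which additive error $\varepsilon$ can be achieved in time $\varepsilon^{-c}(L+\log(1/\varepsilon))^{O(1)}$ is $c=1/2$.*

(ii) *Let $c_k$ be the infimum of the $c$ for which the instances with at most $k$ branching states can be solved exactly in time $O(L^c)$. Under ETH, $c_k=\Theta(k)$ as $k\to\infty$.*

PROOF. Part (i) follows from Theorems 2.2 and 5.1. Part (ii) follows from Theorem 3.1(ii) and from Theorem 5.2 with $N=k$, since an MDP with at most $k$ states has at most $k$ branching states. ∎

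**REMARK 5.1.** For fixed $N$, the factor $N^{\log N}$ is a constant. Under ETH, Theorem 5.2 therefore also shows that the exponent $O(k+1)$ in Theorem 3.1(i) cannot be replaced by a sublinear function of $k$, even if $N^{\log N}$ is replaced by an arbitrary function of $N$. Our lower bounds do not address the factor $N^{\log N}$ itself, and we have not determined the best constant multiplying $k$.
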